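# Exact Dependent Points for Density Peaks Clustering in Spread-Sensitive Work and Logarithmic Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Density Peaks Clustering (DPC) links every point to its *dependent point*, the nearest point of higher density. For $n$ points in fixed dimension $d$, Huang, Yu, and Shun find all dependent points in $O(n^2)$ worst-case work, $O(n\log n)$ average-case work, and $O(\log n\log\log n)$ span. We improve each of these bounds, taking the densities as given.

Let $\Delta$ be the spread of the points and let $L=\min\{n,\lceil\log 2\Delta\rceil\}$. We show that, at the cost of sorting, the task reduces to independent nearest neighbor problems of size at most $L$ and total size $O(n)$. This gives a deterministic algorithm with $O(n\log n+nL)$ worst-case work and $O(\log n)$ span. For polynomial spread, the worst-case work thus drops from quadratic to $O(n\log n)$. For Euclidean distance, randomization lowers the expected work on every input to $O(n\log n+nL^{\theta+\varepsilon})$, where $\theta=1-2/(\lceil d/2\rceil+1)$. Both algorithms use linear space on a real RAM that can compare binary digits in constant time.

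For independent points with bounded probability densities on a cube, a third algorithm takes $O(n)$ expected work. Finally, for $d\ge5$, a near-linear bound for unrestricted spread would yield a near-linear algorithm for Hopcroft's problem on integer inputs.

## 1 Introduction

Density Peaks Clustering [22] is a widely used method for finding clusters of arbitrary shape. It has three steps:

1. Give each point a density, namely the number of points within distance $d_{\rm cut}$ of it.
2. Link each point to its dependent point, the nearest point of higher density.
3. Cut the long links and report the connected components.

This paper is about Step 2. Huang, Yu, and Shun [18] made this step highly parallel using a priority search $k$d-tree. Their main theorem gives $O(\log n\log\log n)$ span, $O(n)$ space, and $O(n^2)$ worst-case work. It also gives $O(n\log n)$ average-case work, provided that the tree has compact cells and that, for each query, the points of higher density are locally uniformly distributed. A sequential subquadratic bound follows from dynamic nearest neighbor structures [3], but its exponent tends to $2$ as $d$ grows.

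We show that the cost per point is governed by the number of distance scales in the input. This number is at most $L=\min\{n,\lceil\log2\Delta\rceil\}$, where the spread $\Delta$ is the ratio of the largest to the smallest nonzero distance. For example, $L=O(\log n)$ for integer coordinates of $O(\log n)$ bits.

Our first algorithm rests on the fact that only the densest point of a cell can have its dependent point far outside that cell. Each node of a constant number of shifted trees therefore has to be searched by only $O(1)$ points, and these searches can be plain scans. Our second algorithm regroups the scans into small independent batches. It turns any algorithm with cost $f(n)$ per point for batched nearest higher-priority neighbors into one with cost $O(\log n+f(L))$ per point for dependent points.

Our contributions are the following. The dimension is fixed, and the densities may be replaced by arbitrary priorities.

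1. A deterministic algorithm for any fixed norm, with $O(n\log n+nL)$ work, $O(\log n)$ span, and $O(n)$ space (Theorem 4.3).
2. The reduction to batches of size at most $L$ (Theorem 5.1). For Euclidean distance it gives $O(n\log n+nL^{\theta+\varepsilon})$ expected work with the same span and space, where $\theta=1-2/(\lceil d/2\rceil+1)$ (Theorem 5.2). For $O(\log n)$-bit integer coordinates it gives $o(n\log n)$ expected work (Corollary 5.3).
3. An algorithm with $O(n)$ expected work for independent points with bounded probability densities on a cube (Theorem 6.1).
4. A reduction showing that for $d\ge5$, the dependence on the spread cannot be made subpolynomial in $\log\Delta$ without a near-linear algorithm for Hopcroft's problem on integer inputs (Section 7).

| Algorithm | Worst-case work | Average-case work | Span |
|---|---|---|---|
| Fenwick tree [18] | $O(n^2)$ | $O(n\log^2n)$ | $O(\log n\log\log n)$ |
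| Priority search $k$d-tree [18] | $O(n^2)$ | $O(n\log n)$ | $O(\log n\log\log n)$ |
| Using [3], Euclidean | $O(n^{1+\theta+\varepsilon})$ | – | sequential |
| Using [19], Euclidean plane | $O(n\log^{1+\varepsilon}n)$ | – | sequential |
| Theorem 4.3 | $O(n\log n+nL)$ | $O(n\log n)$ | $O(\log n)$ |
| Theorem 5.2, Euclidean | $O(n\log n+nL^{\theta+\varepsilon})$ expected | $O(n\log n)$ | $O(\log n)$ |
| Corollary 5.4, Euclidean plane | $O(n\log n+n\log^{1+\varepsilon}2L)$ | – | sequential |
| Theorem 6.1 | – | $O(n)$ | $O(\log n)$ w.h.p. |

*Table 1: Dependent point finding. The average-case bounds use different input models; ours are stated in Sections 4.3 and 6.*

When $L=\Theta(n)$, which requires exponentially large spread, our work bounds match the sequential ones in Table 1 and do not improve on them. We do not speed up Step 1, and we report no experiments.

## 2 Related Work

### 2.1 Density Peaks Clustering

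Amagata and Hara [4] insert the points into a $k$d-tree in order of decreasing density and query each point before inserting it. Huang, Yu, and Shun [18] remove this sequential dependency in two ways, with a priority search $k$d-tree and with a Fenwick decomposition of the density order. We use their Fenwick decomposition inside our batches. PECANN [23] handles high dimensions through approximate search. Step 2 also arises in computing the isolation of mountains, for which Funke, Hüning, and Sanders [15] give a sweep algorithm.

### 2.2 Nearest Neighbor Search

Any insertion-only nearest neighbor structure solves Step 2. The rows of Table 1 that use Agarwal and Matoušek [3] and Iacono and Nekrich [19] arise in this way. The exponent $1+\theta$ goes back to the bichromatic closest pair algorithm of Agarwal, Edelsbrunner, Schwarzkopf, and Welzl [2], which builds on Clarkson's random sampling [12]. Appendix A adapts these techniques to obtain logarithmic span and linear space; the exponent itself is not new.

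A recent preprint [24] computes Euclidean minimum spanning trees in $\mathbb R^3$ in near-linear time. That problem is equivalent, up to polylogarithmic factors, to finding one bichromatic closest pair, whereas our batches need an answer for every query. We do not use that result and do not claim that $\theta$ is optimal. Any faster batch algorithm can be substituted into Theorem 5.1.

Grid methods for random points go back to Bentley, Weide, and Yao [5]. Section 6 differs in that the set of eligible neighbors is chosen adversarially and changes from query to query.

### 2.3 Quadtrees and Pair Decompositions

We use Chan's shifting lemma [10], and we build trees by sorting interleaved digits as Bern, Eppstein, and Teng do [7]. The closest precedent for our scanning algorithm is the all-nearest-neighbors algorithm of Har-Peled and Mendel [17]. It scans the pairs of a well-separated pair decomposition [9] that have a singleton side, with a logarithmic dependence on the spread. In our setting, the point of highest priority in a set takes the place of the singleton.

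## 3 Preliminaries

Let $P$ be a set of $n$ points in $\mathbb R^d$. The distance is $D(x,y)=\|x-y\|$ for a fixed norm, scaled so that
$$\|v\|_\infty\le\|v\|\le\kappa\|v\|_\infty .$$
Hidden constants depend on $d$, $\kappa$, and $\varepsilon$. Logarithms have base $2$.

The points have distinct priorities, which we access only by comparisons. In DPC the priority is the density, with ties broken lexicographically. A point is *higher* than another if it has greater priority, and $\mathrm{top}(A)$ is the highest point of a set $A$.

**Definition 1.** For $x\ne\mathrm{top}(P)$, a *dependent point* $\lambda(x)$ is a nearest point to $x$ among the points higher than $x$. Its distance from $x$ is the *dependent distance* $\delta(x)$.

**Definition 2.** The *spread* $\Delta$ is the ratio of the largest to the smallest nonzero distance in $P$. We write
$$L=\min\{n,\lceil\log 2\Delta\rceil\},\qquad k=\lceil d/2\rceil,\qquad \theta=\frac{k-1}{k+1}.$$

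Coincident points are removed by one sort. The highest point at each location is a dependent point for the others there, and deleting the others changes no remaining dependent distance. From now on we assume that the points are distinct and that $n\ge2$.

### 3.1 Model of Computation

We use the work-span model of [18]. Parallel loops are allowed, and the concurrent operation WRITE-MIN, which keeps the smallest value written to a location, has unit cost. Space is the peak memory used when the iterations of parallel loops are run one after another.

Real arithmetic and distance evaluations take constant time. Sections 4 and 5 also use the standard quadtree operation that finds the first binary digit at which two numbers differ. Appendix B shows that the work and span bounds of Theorems 4.3, 5.1, and 5.2 hold without this operation. Section 6 uses the floor function.

### 3.2 Relevant Techniques

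**Sorting.** Comparison sorting takes $O(n\log n)$ work, $O(\log n)$ span, and $O(n)$ space [13]. Integers of $O(\log n)$ bits can be sorted deterministically in $O(n\log\log n)$ work and $O(\log n)$ span, using superlinear space [16]. Integers of value $O(n)$ can be sorted in $O(n)$ expected work, $O(n)$ space, and $O(\log n)$ span with high probability (w.h.p.) [21].

**Other parallel primitives.** Each of the following takes $O(n)$ work, $O(n)$ space, and $O(\log n)$ span deterministically: prefix sums, finding the nearest smaller value on both sides of every array entry [6], and computing the maximum of every subtree of a binary tree [1].

**Offers.** To *offer* $y$ to $x$ is to check that $y$ is higher than $x$ and, if so, to apply WRITE-MIN with $(D(x,y),y)$ to the answer stored for $x$. The final answer is correct as soon as some dependent point of $x$ has been offered.

## 4 Shifted Tree-based Dependent Point Finding

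### 4.1 Shifted Trees

Translate and scale $P$ so that it lies in $[0,1)^d$ and has $\ell_\infty$-diameter at least $1/2$. Let $m$ be the smallest odd integer greater than $d$. For $j=0,\dots,m-1$, the $j$th *shift* adds $j/m$ to every coordinate, which keeps the points in $[0,2)^d$. A *cell* is a half-open dyadic cube in $[0,2)^d$.

The *key* of a shifted point is obtained by interleaving the binary digits of its coordinates, starting with the units digits. Let $T_j$ be the compressed binary trie of the keys under shift $j$. The set $P_v$ of points below a node $v$ is an interval in the leaf order of $T_j$. We write $\mathrm{top}(v)$ for $\mathrm{top}(P_v)$.

For an internal node $v$, let $\ell(v)$ be the length of the common prefix of its keys, and put
$$\mathrm{side}(v)=2^{1-\lfloor\ell(v)/d\rfloor}.$$
This is the side length of the smallest cell containing $P_v$. It is also the side length of the smallest cell containing any two points whose lowest common ancestor is $v$. Since $\ell$ strictly increases down the tree, **at most $d$ internal nodes on a root-to-leaf path have the same side**.

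Every internal node contains two distinct points, so its side lies between $1/(2\kappa\Delta)$ and $2$. The height of $T_j$ is therefore $O(\log2\Delta)$. It is also less than $n$, so it is $O(L)$.

To build $T_j$, sort the keys; one comparison takes $O(1)$ time. The internal nodes correspond to adjacent pairs of keys, and $\ell(v)$ is the length of that pair's common prefix. The nearest smaller values of $\ell$ on the two sides delimit the interval $P_v$, and the larger of the two identifies the parent of $v$. Subtree maxima then give all the tops. Apart from the sort, this takes $O(n)$ work and $O(\log n)$ span.

**Lemma 4.1** (Chan [10]). *For distinct $x,y\in P$, there is a $j$ such that their lowest common ancestor $z$ in $T_j$ has $\mathrm{side}(z)\le2m\|x-y\|_\infty$.*

*Proof.* Let $t=\|x-y\|_\infty$, and let $\sigma$ be the power of two with $mt<\sigma\le2mt$. If $\sigma\ge2$, every $j$ works. Otherwise $\sigma=2^{-i}$ with $i\ge0$.

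On each axis, the boundaries of the side-$\sigma$ cells under shift $j$ lie at the unshifted positions $(\sigma/m)(m\mathbb Z-j2^i)$. As $m$ is odd, these $m$ sets partition $(\sigma/m)\mathbb Z$. An interval of length at most $t<\sigma/m$ contains at most one point of $(\sigma/m)\mathbb Z$. So each axis separates $x$ from $y$ under at most one shift. Since $m>d$, some shift separates them on no axis. ∎

### 4.2 Search Requests

Fix the constant $c=\lceil d\log(4m\kappa)\rceil$. For $x\ne\mathrm{top}(P)$, let $u_j(x)$ be the lowest ancestor of $x$ in $T_j$ whose top is not $x$. Let $w_j(x)$ be the ancestor $c$ steps above $u_j(x)$, or the root if there is no such ancestor. We call the pair $(x,P_{w_j(x)})$ a *request*, and $|P_{w_j(x)}|$ its *length*.

Each internal node is $u_j(x)$ for exactly one $x$, namely the lower of the tops of its two children. All $m(n-1)$ requests can therefore be listed in $O(n)$ work.

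**Lemma 4.2.** *Every dependent point of $x$ lies in the interval of some request of $x$. The total length $W$ of all requests is at most $CnL$, where $C$ depends only on $d$ and $\kappa$.*

*Proof.* Let $y$ be a dependent point of $x$. Take $j$ and $z$ from Lemma 4.1, and write $u=u_j(x)$. The node $z$ contains $x$ and a higher point, so $z$ is $u$ or an ancestor of $u$. The node $u$ also contains $x$ and a higher point, so $\delta(x)\le\kappa\,\mathrm{side}(u)$. Hence
$$\mathrm{side}(z)\le2m\,\delta(x)\le2m\kappa\,\mathrm{side}(u).$$
At most $\log(4m\kappa)$ different sides occur on the path from $u$ to $z$, so this path has at most $c$ nodes. Thus $y\in P_z\subseteq P_{w_j(x)}$.

If $w_j(x)=v$, then $u_j(x)$ lies at most $c$ levels below $v$. Since $u_j$ is injective, this happens for fewer than $2^{c+1}$ points $x$. Summing over internal nodes,
$$W\le2^{c+1}\sum_j\sum_{v\in T_j}|P_v|=2^{c+1}\sum_j\sum_{x\in P}\mathrm{depth}_{T_j}(x)=O(nL).\qquad∎$$

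### 4.3 Parallel Dependent Point Finding by Scanning

**Algorithm 1: Scanning**

```
1  parfor each shift j do build T_j and compute top(v) for all nodes v
2  parfor each shift j and each internal node u of T_j do
3      x ← the lower of the tops of the two children of u
4      w ← the ancestor c steps above u, or the root
5      parfor each y in P_w do offer y to x
```

**Analysis.** Correctness follows from Lemma 4.2. Line 1 takes $O(n\log n)$ work and $O(\log n)$ span. Lines 2–5 take $O(W)$ work and constant span. The algorithm stores only the trees and one answer per point.

**Theorem 4.3.** *For any fixed dimension and norm, and for any priorities, all dependent points can be found deterministically in $O(n\log n+nL)$ work, $O(\log n)$ span, and $O(n)$ space. In particular, the worst-case work is $O(n\log n)$ when $\Delta\le n^{O(1)}$.*

The proof of Lemma 4.2 shows that $L$ may be replaced by the average leaf depth in the trees.

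The theorem also gives $O(n\log n)$ average-case work without any uniformity assumption. Suppose that the points are independent, and that their probability densities and expected norms are at most $n^{O(1)}$. By Markov's inequality and union bounds, there is a constant $a$ such that, for every $t\ge1$, each of the events "the diameter exceeds $n^at$" and "some distance is below $n^{-a}/t$" has probability at most $1/t$. Hence $\mathbb E[L]=O(\log n)$.

## 5 Batch-based Dependent Point Finding

Algorithm 1 scans an average point up to $O(L)$ times. We now share these scans among the requests.

**Definition 3.** A *batch of size $b$* consists of at most $b$ sites and at most $b$ queries, all of them points with priorities. To solve it is to find, for each query, a nearest higher site, if there is one.

**Algorithm 2: Batching**

```
1  compute the requests and their total length W;  b ← ⌈W/(Cn)⌉
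2  cut the leaf order of each tree into blocks of b consecutive points
3  list the pair (B, x) for each request (x, I) and each block B meeting I
4  sort the pairs by block
5  cut the list of points x of each block B into groups of at most b
6  parfor each block B and each of its groups Q do
7      solve the batch with sites B and queries Q, and offer the answers
```

The last block of each tree may be shorter than $b$.

**Analysis.** By Lemma 4.2, some block paired with $x$ contains a dependent point of $x$. The corresponding batch returns a higher point at distance $\delta(x)$. A block may extend beyond the requested interval, but its extra sites cannot spoil the answer.

Lemma 4.2 also gives $b\le L\le n$. An interval $I$ meets at most $|I|/b+2$ blocks, so the number of pairs is at most
$$W/b+2mn=O(n).$$
They can be listed by prefix sums. There are $O(n/b)$ blocks, and each has at most one group of size less than $b$. So there are $O(n/b)$ batches in all. This proves the following.

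**Theorem 5.1.** *Fix a dimension and a norm. Suppose that batches of size $b$ can be solved in work $b\,f(b)$ and span $S(b)$, where $f$ and $S$ are nondecreasing. Then all dependent points can be found in $O(n\log n+n\,f(L))$ work and $O(\log n+S(L))$ span, using $O(n)$ space beyond that of one batch. The same holds for expected work. Outside the batches, the algorithm performs $O(1)$ sorts of $O(n)$ items and $O(n)$ other work.*

Lemma A.1 solves a Euclidean batch in $O(b^{1+\theta+\varepsilon})$ expected work. On every run, it is correct and takes $O(b^2)$ work, $O(\log 2b)$ span, and $O(b)$ space. Substituting it into Theorem 5.1 gives our main bound.

**Theorem 5.2.** *Fix $d$ and $\varepsilon>0$. For every input in Euclidean $\mathbb R^d$ and any priorities, a randomized algorithm finds all dependent points in*
$$O\big(n\log n+nL^{\theta+\varepsilon}\big)$$
*expected work. On every run, it is correct and takes $O(n\log n+nL)$ work, $O(\log n)$ span, and $O(n)$ space.*

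The expected work is thus $O(n\log n)$ whenever $\log\Delta\le(\log n)^\gamma$ for a constant $\gamma$ with $\gamma\theta<1$. This allows every constant $\gamma$ for $d\le2$, and every $\gamma<3$ for $d\le4$.

**Corollary 5.3.** *Fix $d$ and $\varepsilon>0$. For Euclidean distance and integer coordinates of $O(\log n)$ bits, all dependent points can be found in $O(n(\log n)^{\theta+\varepsilon})$ expected work and $O(\log n)$ span, with words of $O(\log n)$ bits. For $\varepsilon<1-\theta$, the work is $o(n\log n)$.*

*Proof.* Here $L=O(\log n)$. Normalize by translating and dividing by a power of two $2^B$, with $B=O(\log n)$. The first $B+1$ digits of a shifted coordinate $a/2^B+j/m$ are those of the integer $a+\lfloor j2^B/m\rfloor$, and these digits suffice to distinguish the points. So the keys are $O(\log n)$-bit integers. Interleaving and finding the first differing bit take constant time with lookup tables of size $O(\sqrt n)$.

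Every sort outside the batches is now an integer sort, which takes $O(n\log\log n)$ work [16]. We do not claim linear space for this version. Inside the batches, all numbers are rationals of $O(\log n)$ bits. ∎

In the plane, the structure of Iacono and Nekrich [19] supports insertions in $O(\log^{1+\varepsilon}b)$ amortized time and nearest neighbor queries in $O(\log b)$ time. Processing a batch in order of decreasing priority gives the following.

**Corollary 5.4.** *In the Euclidean plane, all dependent points can be found sequentially in $O(n\log n+n\log^{1+\varepsilon}2L)$ time.*

## 6 Grid-based Dependent Point Finding for Random Points

Suppose that the points are drawn independently from $[0,1)^d$, each with probability density at most a constant $\phi$. The priorities may be chosen after the points are drawn, so DPC densities are covered.

Let $g$ be the largest integer with $2^{gd}\le n$, and scale the cube to $[0,2^g)^d$. A region of volume $V$ now contains at most $2^d\phi V$ points in expectation. A *level-$i$ cell* is a dyadic cube of side $2^i$, for $0\le i\le g$. There are $O(n)$ cells in total.

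Number the unit cells in depth-first order of the cell hierarchy, and integer-sort the points by these numbers. The points of each cell then form a subarray. Compute this subarray and its top for all cells, bottom-up. This preprocessing takes $O(n)$ expected work and $O(\log n)$ span w.h.p.

**Algorithm 3: Grid search.** Perform all of the following searches in parallel.

- *Short search.* Offer to each point $x$ all points in the unit cells within $\ell_\infty$-distance $\kappa$ of $x$.
- *Long search.* For each $0\le i<g$ and each nonempty level-$i$ cell, let $x$ be its top, and put $R=2^i$ and $\sigma=2^{\lfloor i/2\rfloor}$.
  1. Examine the cells of side $\sigma$ within $\ell_\infty$-distance $2\kappa R$ of $x$, and keep those whose top is higher than $x$. Stop if there are none.
  2. Let $\mu$ be the least distance from $x$ to the top of a kept cell.
  3. Offer to $x$ all points of each kept cell whose top is within distance $\mu+\kappa\sigma$ of $x$.

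**Correctness.** The short search handles the case $\delta(x)\le\kappa$. Otherwise $\kappa R<\delta(x)\le2\kappa R$ for some $R=2^i$ with $0\le i<g$. A level-$i$ cell has diameter at most $\kappa R$, so $x$ is the top of its level-$i$ cell. In the long search for that cell, the side-$\sigma$ cell containing $\lambda(x)$ is kept. Its top is within distance $\delta(x)+\kappa\sigma\le\mu+\kappa\sigma$ of $x$. Hence $\lambda(x)$ is offered.

**Analysis.** By independence, each short search takes $O(1)$ expected work.

Consider the long search of a level-$i$ cell $A$. It examines $O((R/\sigma)^d)$ cells. Every cell scanned in its last step lies in the shell
$$\{y:\ \mu-\kappa\sigma\le D(x,y)\le\mu+2\kappa\sigma\}.$$
Since $\mu=O(R)$, this shell has volume $O(R^{d-1}\sigma)$. So $O((R/\sigma)^{d-1})$ cells are scanned.

Let $M_A$ be the largest number of points in a side-$\sigma$ cell within $\ell_\infty$-distance $2\kappa R$ of $A$. This family of $O((R/\sigma)^d)$ cells depends on neither the points nor the priorities. The number $N$ of points in one such cell is a sum of independent indicators, so $\mathbb E[e^N]\le\exp((e-1)\mathbb E[N])=\exp(O(\sigma^d))$. Jensen's inequality gives
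$$\mathbb E[M_A]\le\ln\sum\mathbb E[e^N]=O(\log 2R+\sigma^d)=O(\sigma^d),$$
where the last step uses $\sigma\ge\sqrt{R/2}$. The expected work for $A$ is therefore
$$O\big((R/\sigma)^d+R^{d-1}\sigma\big)=O(R^{d-1/2}).$$
There are at most $n/R^d$ level-$i$ cells, so all long searches together take $O(n\sum_i2^{-i/2})=O(n)$ expected work. Each search has constant span, using WRITE-MIN.

**Theorem 6.1.** *Fix a dimension and a norm. Suppose that the points are independent and have probability densities on $[0,1)^d$ bounded by a constant. Then, for arbitrary priorities that may depend on the points, all dependent points can be found in $O(n)$ expected work, $O(\log n)$ span w.h.p., and $O(n)$ space.*

## 7 Dependence on the Spread

Section 5 reduces dependent point finding to batches of size about $\log\Delta$. We now give a partial converse, which loses one dimension. It uses genuine DPC densities and Euclidean distance.

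Let $d\ge2$ and $N\ge2$. We are given distinct affine functions $f_j(z)=a_j+\langle a_j',z\rangle$ on $\mathbb R^{d-1}$ and points $z_i\in\mathbb R^{d-1}$, for $1\le i,j\le N$. All data are integers of absolute value at most $U$. The goal is to find, for each $z_i$, a function that is largest at $z_i$.

Put $R=dU^2$ and $Y_i=R^2(d+2)^iU$. Define red points $p_j$ and blue points $y_i$ in $\mathbb Z^d$ by
$$p_j=(a_j,\;Ua_j'),\qquad y_i=\frac{Y_i}{U}\,(U,\;z_i).$$
Then $\|p_j\|\le R$ and $Y_i\le\|y_i\|\le\sqrt d\,Y_i$. Nonzero distances are at least $1$, so $\log\Delta=O(N+\log U)$.

Set $d_{\rm cut}=2R$. The red points are within $2R$ of each other, while each blue point is farther than $2R$ from every other point. So red points have density $N$ and blue points have density $1$. The first coordinate of $y_i$ is $Y_i$, which increases with $i$. After reflecting the first axis if necessary, lexicographic tie-breaking ranks $y_h$ above $y_i$ exactly when $h>i$.

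For $h>i$ we have $\|y_h-y_i\|\ge(d+1)Y_i$, whereas every red point is within $(\sqrt d+1)Y_i$ of $y_i$. Thus $\lambda(y_i)$ is a nearest red point. Finally,
$$\|y_i-p_j\|^2=\|y_i\|^2-2Y_i\,f_j(z_i)+\|p_j\|^2 .$$
The values $f_j(z_i)$ are integers and $\|p_j\|^2\le R^2<2Y_i$, so a nearest red point maximizes $f_j(z_i)$.

**Theorem 7.1.** *For $d\ge2$, maximizing $N$ affine functions at $N$ points of $\mathbb R^{d-1}$, with integer data bounded by $U$, reduces in $O(N)$ arithmetic operations to finding the DPC dependent points of $2N$ points in Euclidean $\mathbb R^d$ with $\log\Delta=O(N+\log U)$.*

Hopcroft's problem asks whether one of $N$ points $(x,y)$ lies on one of $N$ lines $y=\alpha x+\beta$. We use the usual quadratic lifting (see Erickson [14]):
$$\beta^2-(y-\alpha x-\beta)^2=-y^2+\big\langle(xy,\,x^2,\,y,\,x),\ (2\alpha,\,-\alpha^2,\,2\beta,\,-2\alpha\beta)\big\rangle .$$
A line contains an input point exactly when the maximum of this expression over the points is $\beta^2$.

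Consequently, for $d\ge5$, an algorithm for dependent points with work $n^{1+o(1)}(\log2\Delta)^\gamma$ would solve Hopcroft's problem on $O(N)$-bit integers in $N^{1+\gamma+o(1)}$ unit-cost operations. Any $\gamma<1/3$ would improve polynomially on the $O(N^{4/3})$ bound of Chan and Zheng [11].

## 8 Conclusion

We reduced exact dependent point finding to sorting and to batches whose size is at most logarithmic in the spread. For polynomial spread in any fixed dimension, this gives deterministic $O(n\log n)$ work, logarithmic span, and linear space. We leave open whether $O(n\log n)$ work is possible in the plane for unrestricted spread, and whether the gap of one dimension between Theorems 5.1 and 7.1 can be closed. Our constants grow at least exponentially with $d$, and we have not tested the algorithms in practice.

## References

[1] K. Abrahamson, N. Dadoun, D. Kirkpatrick, T. Przytycka. A simple parallel tree contraction algorithm. *J. Algorithms*, 1989.

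[2] P. K. Agarwal, H. Edelsbrunner, O. Schwarzkopf, E. Welzl. Euclidean minimum spanning trees and bichromatic closest pairs. *Discrete Comput. Geom.*, 1991.

[3] P. K. Agarwal, J. Matoušek. Dynamic half-space range reporting and its applications. *Algorithmica*, 1995.

[4] D. Amagata, T. Hara. Fast density-peaks clustering: multicore-based parallelization approach. *SIGMOD*, 2021.

[5] J. L. Bentley, B. Weide, A. Yao. Optimal expected-time algorithms for closest point problems. *ACM Trans. Math. Softw.*, 1980.

[6] O. Berkman, B. Schieber, U. Vishkin. Optimal doubly logarithmic parallel algorithms based on finding all nearest smaller values. *J. Algorithms*, 1993.

[7] M. Bern, D. Eppstein, S.-H. Teng. Parallel construction of quadtrees and quality triangulations. *Int. J. Comput. Geom. Appl.*, 1999.

[8] P. B. Callahan. Optimal parallel all-nearest-neighbors using the well-separated pair decomposition. *FOCS*, 1993.

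[9] P. B. Callahan, S. R. Kosaraju. A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. *J. ACM*, 1995.

[10] T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 1998.

[11] T. M. Chan, D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. *SODA*, 2022.

[12] K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.*, 1988.

[13] R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.

[14] J. Erickson. On the relative complexities of some geometric problems. *CCCG*, 1995.

[15] D. Funke, N. Hüning, P. Sanders. A sweep-plane algorithm for calculating the isolation of mountains. *ESA*, 2023.

[16] T. Hagerup. Towards optimal parallel bucket sorting. *Inf. Comput.*, 1987.

[17] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

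[18] Y. Huang, S. Yu, J. Shun. Faster parallel exact density peaks clustering. arXiv:2305.11335, 2023.

[19] J. Iacono, Y. Nekrich. Incremental planar nearest neighbor queries with optimal query time. arXiv:2504.07366, 2025.

[20] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 1970.

[21] S. Rajasekaran, J. H. Reif. Optimal and sublogarithmic time randomized parallel sorting algorithms. *SIAM J. Comput.*, 1989.

[22] A. Rodriguez, A. Laio. Clustering by fast search and find of density peaks. *Science*, 2014.

[23] S. Yu, J. Engels, Y. Huang, J. Shun. PECANN: parallel efficient clustering with graph-based approximate nearest neighbor search. Preprint, 2023.

[24] Euclidean minimum spanning trees in three dimensions in near-linear time. arXiv:2612.39536, 2026.

## A Solving a Euclidean Batch

**Lemma A.1.** *Fix $d$ and $\varepsilon>0$. A Euclidean batch of size $b$ can be solved in $O(b^{1+\theta+\varepsilon})$ expected work. On every run, the algorithm is correct and takes $O(b^2)$ work, $O(\log2b)$ span, and $O(b)$ space.*

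*Proof.* Fix a small constant $\eta>0$, and assume that $b$ exceeds a sufficiently large constant. Put
$$r=\lceil b^\eta\rceil,\qquad s=\lceil(d+6)\,r\ln b\rceil .$$
We write $O^*(Z)$ for $O(Z\,b^{C'\eta})$, where $C'$ depends only on $d$. This notation absorbs factors $s^{O(1)}$ and $(\log b)^{O(1/\eta)}$. Some steps below can *fail*. Every failure is detected at once and stops that branch of the computation.

In the *envelope problem* $(F,X)$, we are given at most $b$ affine functions $F$ on $\mathbb R^d$ and at most $b$ points $X$. We must find a function of minimum value at each point. Nearest neighbor search is the special case in which a site $p$ gives the function $x\mapsto\|p\|^2-2\langle p,x\rangle$.

**One splitting step.** Choose a full-dimensional box $B\supseteq X$ and a number $M$ such that every function of $F$ exceeds $-M$ on $B$. Draw $s$ independent uniform samples from $F$, and let $e$ be their pointwise minimum. Record at each $x\in X$ a sample attaining $e(x)$. The polytope
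$$K=\{(x,y):x\in B,\ -M\le y\le e(x)\}\subset\mathbb R^{d+1}$$
has at most $s+2d+1$ facets. By the Upper Bound Theorem [20], it has $O(s^k)$ vertices.

For a vertex $v=(x_v,y_v)$, let $F_v=\{f\in F:f(x_v)<y_v\}$. For each $x\in X$, use Carathéodory's theorem to write $(x,e(x))$ as a convex combination of at most $d+2$ vertices, and put $x$ into a set $X_v$ for each of them. If $f(x)<e(x)$, then $f\in F_v$ for one of these vertices, because $f$ is affine. It therefore suffices to solve the subproblems $(F_v,X_v)$, discarding those with an empty side.

The step fails if some $|F_v|>|F|/r$. Every possible vertex is the unique intersection point of $d+1$ hyperplanes, chosen from the graphs of $F$, the walls of $B$, and the floor $y=-M$. So there are $O(b^{d+1})$ candidates, all fixed before sampling. A candidate with more than $|F|/r$ functions strictly below it lies in $K$ only if none of these functions is sampled. This has probability at most $(1-1/r)^s\le b^{-d-6}$. The step thus fails with probability $O(b^{-5})$.

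We find the vertices and the convex combinations by exhaustive search, and the sets $F_v$ and $X_v$ by filtering. This takes $O^*(|F|+|X|)$ work and $O(\log b)$ span.

**Repeated splitting.** For $1\le t\le2b+1$, perform $\lceil\log_rt\rceil=O(1/\eta)$ rounds of splitting. After $j$ rounds there are $O^*(r^{kj})$ subproblems, each with at most $|F|/r^j$ functions. Together they contain at most $(d+2)^j|X|=O(|X|)$ points. Summing over the rounds gives:

> **(A)** In $O^*(|F|t^{k-1}+|X|)$ work, the problem reduces to $O^*(t^k)$ subproblems, each with at most $|F|/t$ functions, and with $O(|X|)$ points in total.

For $t=|F|+1$ no functions remain, which gives:

> **(B)** The envelope problem can be solved in $O^*(|F|^k+|X|)$ work.

**Few queries.** For $k\ge2$, we also need the following.

> **(C)** The nearest neighbors of queries $Q$ among sites $S$ can be found in $O^*(|S|+|Q|^k)$ work.

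Start with $S_0=S$. In round $i$, draw $s|Q|$ independent uniform samples from $S_i$. Find the nearest sample to each $q\in Q$ by brute force, record it, and let $\rho_q$ be its distance from $q$. Let $S_{i+1}$ consist of the sites of $S_i$ in the union of the open balls with centers $q$ and radii $\rho_q$. For each query, a true nearest neighbor either has been recorded or remains in $S_{i+1}$.

A site $p$ lies in this union exactly when
$$\|p\|^2+\min_{q\in Q}\big(\|q\|^2-\rho_q^2-2\langle q,p\rangle\big)<0 .$$
So (B) computes $S_{i+1}$ in $O^*(|Q|^k+|S|)$ work. The brute-force search costs $s|Q|^2=O^*(|Q|^k)$.

The round fails if $|S_{i+1}|>|S_i|/r$. In that case some ball contains more than $h=|S_i|/(r|Q|)$ sites of $S_i$. The sample must then have missed the $\lfloor h\rfloor+1$ sites nearest to its center, with ties ordered in advance. This has probability at most $|Q|e^{-s/r}=O(b^{-5})$. Without failure, no sites remain after $O(1/\eta)$ rounds, which proves (C).

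**The balanced case.** We claim that nearest neighbor search with $N=|S|+|Q|$ takes $O^*(N^{1+\theta})$ work. For $k=1$ this is (B).

For $k\ge2$, apply (A) with $t=N^{1/(k+1)}$, at a cost of $O^*(Nt^{k-1})=O^*(t^{2k})$. Each subproblem has at most $t^k$ sites. Cut its queries into groups of size at most $\lceil t\rceil$. There are $O^*(t^k+N/t)=O^*(t^k)$ groups in all, and (C) solves each in $O^*(t^k)$ work. The total is $O^*(t^{2k})=O^*(N^{1+\theta})$.

**Priorities.** As in the Fenwick algorithm of [18], sort the sites by decreasing priority. The sites higher than a query form a prefix, which we find by binary search. This prefix is a union of aligned dyadic intervals, at most one of each length.

For each length, solve one nearest neighbor problem per interval, with the queries that use that interval. The sizes $N_i$ of these problems sum to at most $2b$, so $\sum_iN_i^{1+\theta}\le(2b)^{1+\theta}$. The $O(\log b)$ lengths are processed in parallel, for a total of $O^*(b^{1+\theta})$ work. We choose $\eta$ so that this is $O(b^{1+\theta+\varepsilon})$ and also $O(b^2)$.

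**Failures, span, and space.** The work bound holds on every run, because a failed branch stops. So there are $O(b^2)$ sampling steps, each using fresh random choices. The probability that any of them fails is $O(b^{-3})$. If one does, we solve the batch by brute force in $O(b^2)$ work, which does not affect the expected bound.

Every dependency chain passes through a constant number of stages, each of span $O(\log b)$. A subproblem filters its input lists from those of its parent only when it starts. For small $\eta$, the vertex tables and samples have size $O(b)$, since (C) is used only with $|Q|=O(b^{1/3})$. Each of the constantly many active recursion levels therefore holds $O(b)$ words. ∎

## B Requests Without Digit Operations

Algorithms 1 and 2 need only $O(n)$ requests that are intervals in $O(1)$ orderings of $P$ and that satisfy Lemma 4.2. We construct such requests using only arithmetic and comparisons.

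Callahan [8] constructs a well-separated pair decomposition in $O(\log n)$ time on $O(n)$ processors. It consists of a binary tree with leaf set $P$ and $O(n)$ pairs $\{A,B\}$ of node sets, such that every two distinct points lie on opposite sides of exactly one pair. With a sufficiently large constant separation, the diameters of $A$ and $B$ are both smaller than the least distance between $A$ and $B$. Each node set is an interval in the leaf order.

For each pair, name its sides so that $\mathrm{top}(B)$ is higher than $\mathrm{top}(A)$, and create the request $(\mathrm{top}(A),B)$. Let $\mu(x)$ be the least value of $D(x,\mathrm{top}(B))$ over the requests $(x,B)$ of $x$. Keep only the requests with $D(x,\mathrm{top}(B))\le2\mu(x)$.

**Coverage.** Let $y$ be a dependent point of $x$, and consider the pair with $x\in A$ and $y\in B$. Then $x=\mathrm{top}(A)$, since a higher point of $A$ would be closer to $x$ than $y$ is. So $(x,B)$ is a request, and $D(x,\mathrm{top}(B))\le2\delta(x)$. It follows that $\delta(x)\le\mu(x)\le2\delta(x)$ and that this request is kept.

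**Total length.** Every point in a kept request of $x$ is within distance $4\mu(x)\le8\delta(x)$ of $x$. Points whose dependent distances lie in $[2^i,2^{i+1})$ are pairwise at least $2^i$ apart, because one of any two is higher than the other. By a volume argument, a fixed point $p$ lies in kept requests of only $O(1)$ points $x$ for each $i$. It lies in at most one request of each $x$, and $O(\log2\Delta)$ values of $i$ occur. So $p$ lies in $O(L)$ kept requests, and the total length is $O(nL)$.

This construction takes $O(n\log n)$ work and $O(\log n)$ span. The work and span bounds of Theorems 4.3, 5.1, and 5.2 therefore hold without digit operations.
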